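\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Common Weights in a Nonlinear World:\\ The Minimax Rate for Average Gradients with I.I.D.\ Log-Concave Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each regressor has a linear conditional mean given the others, every regression coefficient is a weighted average of partial derivatives, and under homoskedasticity its weights are the efficient ones. However, each coefficient has its own weights, while comparing or adding coefficients calls for common weights. This paper determines what common weights cost. We consider $p\ge2$ standardized i.i.d.\ regressors with a known log-concave density, a $1$-Lipschitz regression function with bounded mean, and bounded error variance. We find, up to universal constants, the minimax squared distance from an estimator to the set of all weighted average gradients. With uniform regressors it is $\min\{1,\sqrt{p/n},\,p^2/n\}$, against $p/n$ for estimating the regression coefficients. In that design, until $n$ is of order $p^3$, no choice of weights improves on the unweighted average by more than a constant factor. For correlated log-concave regressors and homoskedastic errors, we determine the efficiency bound of the best fixed common weights up to a universal constant. It is at most $32p$ times the sum of the separate bounds.
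\end{abstract}

\section{Introduction}

The coefficients of a multivariate regression are often read together. For example, an agronomist may assign the doses of several inputs independently across plots and regress log yield on log doses. She compares two coefficients to see which input matters more, and adds them all to measure returns to scale. Both steps treat the vector of coefficients as the gradient of the conditional expectation function or, if that function is nonlinear, as an average of its gradient over some population of plots.

Kunievsky (2025) justifies this reading one coefficient at a time. If the variable of interest has a linear conditional mean given the controls, its coefficient is a positively weighted average of partial derivatives, called the Naive Regression-Weighted Effect (NRWE). Under homoskedasticity, the NRWE weights also minimize the semiparametric efficiency bound. With independent regressors, these results apply to all coefficients at once. But the weights change from one coefficient to the next, so the vector need not be an average gradient. With nine independent uniform regressors, the marginal effects can sum to $1/2$ almost everywhere while all nine coefficients are negative.

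This paper asks how much of the NRWE's efficiency can be kept when the weights must be common to all regressors. We ask only that an estimator be close to \emph{some} weighted average of the gradient. The weights may depend on the data and on the unknown regression function, and the researcher need not report them. Our main result gives the minimax risk for this task, up to universal constants, for every sample size $n$, every number $p\ge2$ of i.i.d.\ regressors, and every known standardized log-concave density for them. The regression function is $1$-Lipschitz with bounded mean, and the error variance is bounded.

In this setting the result has three consequences. First, with uniform regressors the risk is of order $\min\{1,\sqrt{p/n},p^2/n\}$, although the $p$ separate NRWEs can be estimated with total squared error of order $p/n$. Second, the freedom to choose weights is worth only a constant factor until the sample is large, which for uniform regressors means $n$ of order $p^3$. Third, as $p$ and $n/p$ grow, the cost per coefficient is governed by the Fisher information of the regressor density. This is the quantity that governs the unweighted average derivative, and that the NRWE avoids. A second result treats correlated log-concave regressors and fixed weights. It shows that common weights never raise the total homoskedastic efficiency bound by more than a factor $32p$.

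The choice of weights has been studied from several directions. Yitzhaki (1996) and Angrist and Krueger (1999) derive the weights implicit in regression. Crump et al.\ (2006) propose choosing the estimand to minimize variance. Hines, Diaz-Ordaz and Vansteelandt (2023) do this for a single partial derivative, allowing heteroskedasticity, and Yu (2026) develops estimators for their optimal estimands. H\"ardle and Stoker (1989), Powell, Stock and Stoker (1989) and Newey and Stoker (1993) study average gradients in fixed dimension.

Closest to our question, Li and Li (2019) and Goldsmith-Pinkham, Hull and Koles\'ar (2024) derive variance-minimizing common weights for finitely many treatment arms, and Lal (2024) shows that separate regression weights can reverse the ranking of treatments. With continuous regressors the problem changes, because the variance depends on the derivatives of the weights. We are not aware of an earlier lower bound for average gradients that covers all weights and all estimators and identifies the dependence on $p$.

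Our proofs borrow from location estimation. The hard regression functions are built from the estimator of Pitman (1939). The link between location estimation and Hellinger distance goes back to Le Cam (1973), and Compton and Valiant (2025) give recent finite-sample results. The lower bound combines the hypercube of Assouad (1983) with a change of measure of the kind used by Brown and Low (1996). The weights in the upper bounds adapt the distance-to-the-boundary test functions of P\'olya (1960).

\section{The Single-Coefficient Case}

Let $Z=(Z_1,\dots,Z_p)$ have density $F$, and suppose that
\[
Y=m(Z)+\varepsilon,\qquad \E[\varepsilon\mid Z]=0 .
\]
Let $\beta$ be the vector of slopes in the population regression of $Y$ on $Z$ and a constant. Write $\mu_j(Z_{-j})=\E[Z_j\mid Z_{-j}]$ and $v_j=\E[\Var(Z_j\mid Z_{-j})]$. Under regularity conditions, Proposition 1 of Kunievsky (2025) shows that if $\mu_j$ is linear, then
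\[
\beta_j=\int \partial_j m(z)\,a_j(z)\,dz,\qquad
a_j(z)=\frac1{v_j}\int_{z_j}^\infty\big(t-\mu_j(z_{-j})\big)F(t,z_{-j})\,dt\ \ge 0 .
\]
Suppose also that $\Var(\varepsilon\mid Z)=\sigma^2$. For a fixed weight function $a$ with integral one, the efficiency bound for $\int\partial_jm\,a$ is $\sigma^2\int(\partial_ja)^2/F$. Proposition 3 of the same paper shows that $a_j$ minimizes this bound, with value $\sigma^2/v_j$.

The argument applies to any contrast $u\cdot\nabla m$ with $u\ne0$. Write $Z=W+Su$, where $W$ is the projection of $Z$ on the hyperplane orthogonal to $u$, and define
\begin{equation}\label{eq:v}
v(u)=\E[\Var(S\mid W)] .
\end{equation}
The smallest efficiency bound for a weighted average of $u\cdot\nabla m$ is then $\sigma^2/v(u)$. The optimal weights generally depend on $u$.

\section{Common-Weight Effects and Multivariate Regression}

For a probability density $a$ on the support of $Z$, define the \emph{common-weight effect}
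\[
\theta_a(m)=\int\nabla m(z)\,a(z)\,dz\in\R^p .
\]
Let $\G(m)$ be the closure of the set of all such vectors. The choice $a=F$ gives the unweighted average gradient $\E[\nabla m(Z)]$.

\begin{remark}
Any inequality $u\cdot\nabla m\ge b$ that holds almost everywhere also holds for every vector in $\G(m)$. Common weights therefore preserve signs, rankings and bounds on sums of effects. If $m$ is additive and the regressors are independent, then $\beta\in\G(m)$, since the product of the univariate Yitzhaki weights serves for every coordinate. The cost described below comes from interactions.
\end{remark}

\subsection{The Minimax Rate}

We observe $n$ i.i.d.\ copies of $(Y,Z)$ from the following model.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item[(A1)] The regressors $Z_1,\dots,Z_p$, with $p\ge2$, are i.i.d.\ with a known log-concave density $f$ of mean $0$ and variance $1$. The interior of its support is denoted by $J$.
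\item[(A2)] The function $m$ is $1$-Lipschitz on $J^p$ for the Euclidean norm, and $|\E[m(Z)]|\le1$.
\item[(A3)] The error satisfies $\E[\varepsilon\mid Z]=0$ and $\Var(\varepsilon\mid Z)\le1$.
\end{enumerate}
\end{assumption}

This design is favorable to regression. Every $\mu_j$ is constant, so every coefficient is an NRWE with no misspecification bias. The sample mean of $ZY$ estimates $\beta$ with mean squared error at most $Cp/n$ (Appendix \ref{app:upper}). Here and below, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

We study the minimax risk
\[
R(f,n,p)=\inf_{\hat\theta}\ \sup\ \E\big[\dist(\hat\theta,\G(m))^2\big].
\]
The infimum is over all estimators, the supremum is over all data generating processes satisfying Assumption \ref{as} with the given $f$, and the distance is Euclidean. Since $|\hat\theta-\theta_a(m)|\ge\dist(\hat\theta,\G(m))$ for every $a$, a lower bound on $R$ applies however the weights are chosen.

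The answer depends on $f$ through the squared Hellinger distance between $f$ and its shifts,
\[
H(h)=\int\Big(\sqrt{f(z+h)}-\sqrt{f(z)}\Big)^2dz .
\]
Let $h_p>0$ solve $H(h_p)=1/p$. The solution exists and is unique by Lemma \ref{lem:H}.

\begin{prop}[Minimax Rate for Common-Weight Effects]\label{prop:main}
Under Assumption \ref{as}, for every $n\ge1$,
\[
R(f,n,p)\asymp\frac pn\cdot\frac{H(h_*)}{h_*^2},\qquad h_*=\max\Big\{\sqrt{p/n},\ h_p\Big\}.
\]
Equivalently,
\[
R(f,n,p)\asymp
\begin{cases}
H\big(\sqrt{p/n}\big), & n\le p/h_p^2,\\[2pt]
1/(nh_p^2), & n\ge p/h_p^2 .
\end{cases}
\]
The constants do not depend on $f$, $n$ or $p$. The lower bound still holds if $\varepsilon$ is standard normal and independent of $Z$, $m$ is nondecreasing in each regressor, and $\G(m)$ is enlarged to allow integrable weights of either sign with integral one.
\end{prop}

The proof is in the Appendix. The factor $p/n$ is the sum of the $p$ NRWE efficiency bounds with $\sigma=1$, divided by $n$. The factor $H(h_*)/h_*^2$ is the price of common weights. Up to a constant, it is the Fisher information of $f$ with the derivative replaced by a difference quotient at scale $h_*$.

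The lower bound rests on one family of regression functions. Treat $k$ of the regressors as if they were a sample from a shifted copy of $f$, and compute the Pitman estimate of the shift:
\begin{equation}\label{eq:pitman}
M_k(z_1,\dots,z_k)=\frac{\int t\prod_{j=1}^k f(z_j-t)\,dt}{\int\prod_{j=1}^k f(z_j-t)\,dt}.
\end{equation}
Raising all $k$ arguments by one unit raises $M_k$ by one unit, so its marginal effects sum to one under every weighting. Yet $M_k$ is an accurate estimate of a shift that equals zero, so it contributes little variation to the outcome. To report a common-weight effect, a researcher must allocate the unit of total effect to the $k$ relevant regressors. We scale and combine such functions so that the data do not reveal which regressors these are.

Two sample means attain the bound. When $n\le p/h_p^2$, we estimate the unweighted average gradient, tapering the density at scale $\sqrt{p/n}$ in the coordinate being differentiated. In larger samples we taper all coordinates at a scale of order $h_p$, which gives an unbiased estimator of a common-weight effect.

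Let $I(f)=4\int((\sqrt f)')^2$ be the Fisher information. We set $I(f)=\infty$ if $\sqrt f$ has no square-integrable weak derivative on $\R$.

\begin{corollary}\label{cor}
Under Assumption \ref{as}:
\begin{enumerate}
\item[(a)] If $f$ is uniform, then
\[
R(f,n,p)\asymp\min\Big\{1,\ \sqrt{p/n},\ p^2/n\Big\}.
\]
For every other $f$ in (A1), the risk is at most $C$ times this expression.
\item[(b)] If $n\le p/h_p^2$, then $\E[\nabla m(Z)]$ itself can be estimated with mean squared error at most $C\,R(f,n,p)$. For uniform $f$, the condition is $n\le p^3/3$.
\item[(c)] If $f$ is fixed, $p\to\infty$ and $n/p\to\infty$, then
\[
c\,I(f)\le\liminf\frac np R(f,n,p)\le\limsup\frac npR(f,n,p)\le C\,I(f).
\]
\end{enumerate}
\end{corollary}

By part (a), with uniform regressors and $p\le n\le p^3$, the error of the best estimator is of order $(p/n)^{1/4}$. The root-$n$ rate appears only in larger samples, and then with a squared error of order $p^2/n$. Part (c) shows that the loss is not special to densities with jumps. For a single coefficient, moving from equal weights to the NRWE weights lowers the efficiency bound from $\sigma^2I(f)$ to $\sigma^2$. With many regressors and common weights, at most a constant factor of this gain remains.

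\subsection{Why the Cost Is at Most of Order $p$ for Log-Concave Regressors}

We now allow the regressors to be correlated and to have different marginals. Under homoskedasticity, the efficiency bounds for the $p$ components of $\theta_a$ sum to $\sigma^2\int|\nabla a|^2/F$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Define
\[
\Omega=\sum_{j=1}^p\frac1{v_j},\qquad \overline\Omega=\E\bigg[\frac1{v(\xi)}\bigg],\quad\xi\sim N(0,I_p).
\]
Thus $\sigma^2\Omega$ is the sum of the separate NRWE bounds, and $\sigma^2\overline\Omega$ is the average bound for a random contrast that is allowed its own weights.

\begin{prop}[Efficiency of Fixed Common Weights]\label{prop:dep}
Let $F$ be any log-concave density on $\R^p$, with $p\ge2$.
\begin{enumerate}
\item[(i)] Every integrable Lipschitz function $a$ on $\R^p$ with $\int a=1$ satisfies $\int(u\cdot\nabla a)^2/F\ge1/v(u)$ for all $u\neq0$. Hence $\int|\nabla a|^2/F\ge\overline\Omega$.
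\item[(ii)] There is a Lipschitz probability density $a^\star$, depending only on $F$ and vanishing outside its support, such that
\[
|\nabla a^\star|^2\le\min\{16\pi\overline\Omega,\ 32p\,\Omega\}\,F^2\quad\text{almost everywhere.}
\]
If $m$ is Lipschitz and $\E[Y^2]<\infty$, the sample mean of $-Y\nabla a^\star(Z)/F(Z)$ is unbiased for $\theta_{a^\star}(m)$. Its mean squared error is at most $\min\{16\pi\overline\Omega,32p\,\Omega\}\,\E[Y^2]/n$.
\end{enumerate}
\end{prop}

The proof is in the Appendix. The best total efficiency bound for common weights therefore lies between $\sigma^2\overline\Omega$ and $16\pi\sigma^2\overline\Omega$ in every dimension. Common weights are expensive exactly when a typical contrast of unit length is much harder to estimate than the average single coefficient.

The factor $p$ in part (ii) has the right order. Independent uniform regressors have $\Omega=p$, and Assumption \ref{as} implies $\E[Y^2]\le14$ (Appendix \ref{app:upper}). For $n\ge p^3$, Corollary \ref{cor}(a) shows that every estimator has worst-case risk at least $c\,p\,\Omega/n$.

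\subsection{Numerical Illustration}

The uniform design allows exact calculations. Here $M_p$ is the midrange, whose variance is $V_p=6/((p+1)(p+2))$. Consider
\[
m(z)=\frac{\max_jz_j+\min_jz_j}{2}-\frac1{2p}\sum_{j=1}^pz_j .
\]
Its marginal effects sum to $1/2$ wherever it is differentiable. By Lemma \ref{lem:pitman}(b), every regression coefficient equals $V_p-1/(2p)$, which is negative for $p\ge9$. Each coefficient is an exact NRWE, but their sum has the wrong sign.

The cost of correcting this can also be bounded explicitly. By Lemma \ref{lem:pitman}(b) and symmetry, $v(u)=V_p$ for every $u\in\{-1,1\}^p$. Averaging Proposition \ref{prop:dep}(i) over these vectors gives $\int|\nabla a|^2/F\ge1/V_p$. Relative to $\Omega=p$, common weights thus raise the total efficiency bound by a factor of at least $(p+1)(p+2)/(6p)$. Table \ref{tab} reports these quantities.

\begin{table}[ht]
\centering
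\begin{tabular}{rccc}
\toprule
$p$ & Sum of marginal effects & Sum of coefficients & Lower bound on cost factor\\
\midrule
2 & 0.500 & $\phantom{-}0.500$ & 1.0\\
5 & 0.500 & $\phantom{-}0.214$ & 1.4\\
10 & 0.500 & $-0.045$ & 2.2\\
50 & 0.500 & $-0.387$ & 8.8\\
200 & 0.500 & $-0.470$ & 33.8\\
\bottomrule
\end{tabular}
\caption{Independent uniform regressors. Entries are rounded values of the formulas in the text.}\label{tab}
\end{table}

\section{Conclusion}

A linear relationship among the regressors makes each coefficient an efficiently weighted average derivative under homoskedasticity. It does not make the coefficients comparable with one another. Proposition \ref{prop:main} shows that, for i.i.d.\ log-concave regressors, restoring comparability has a cost that no estimator or weighting avoids. Researchers who choose the distribution of several continuous treatments can limit this cost by design. At equal variance, uniform and normal assignments give the same NRWE efficiency bounds. For common-weight effects, their large-sample minimax risks differ by a factor of order $p$.

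Our upper bounds use knowledge of the regressor density, and we have not optimized the constants. For correlated regressors, the lower bound in Proposition \ref{prop:dep} concerns fixed weights only. Whether other estimators can do better in such designs remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J. and A. Krueger (1999). Empirical strategies in labor economics. \emph{Handbook of Labor Economics} 3.

Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris} 296.

Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability} 27.

Brown, L. and M. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24.

Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

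Crump, R., V. J. Hotz, G. Imbens and O. Mitnik (2006). Moving the goalposts: Addressing limited overlap in the estimation of average treatment effects by changing the estimand. NBER Technical Working Paper 330.

Goldsmith-Pinkham, P., P. Hull and M. Koles\'ar (2024). Contamination bias in linear regressions. \emph{American Economic Review} 114.

H\"ardle, W. and T. Stoker (1989). Investigating smooth multiple regression by the method of average derivatives. \emph{Journal of the American Statistical Association} 84.

Hines, O., K. Diaz-Ordaz and S. Vansteelandt (2023). Optimally weighted average derivative effects. arXiv:2308.05456.

Kunievsky, N. (2025). Linear regression in a nonlinear world. arXiv preprint, December 2025.

Lal, A. (2024). Does regression produce representative causal rankings? arXiv:2411.02675.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics} 1.

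Li, F. and F. Li (2019). Propensity score weighting for causal inference with multiple treatments. \emph{Annals of Applied Statistics} 13.

Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms} 30.

Newey, W. and T. Stoker (1993). Efficiency of weighted average derivative estimators and index models. \emph{Econometrica} 61.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30.

P\'olya, G. (1960). Two more inequalities between physical and geometrical quantities. \emph{Journal of the Indian Mathematical Society} 24.

Powell, J., J. Stock and T. Stoker (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34.

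Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

Yitzhaki, S. (1996). On using linear regressions in welfare economics. \emph{Journal of Business and Economic Statistics} 14.

Yu, F. (2026). Identification and estimation of optimal continuous treatment effects. arXiv:2609.19031.

\endgroup

\appendix
\section{Appendix}

We take log-concave densities to vanish outside the interior of their support. They are bounded, continuous on that interior, and have exponentially decaying tails. We use the following known results.
\begin{enumerate}
\item[(F1)] Integrating a log-concave function over some of its arguments gives a log-concave function (Pr\'ekopa, 1973).
\item[(F2)] Under (A1), $\Var(\phi(Z))\le12\,\E|\nabla\phi(Z)|^2$ for locally Lipschitz, square-integrable $\phi$. This is the univariate inequality of Bobkov (1999), which extends to product measures with the same constant.
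\item[(F3)] Under (A1), $\sup f\le1$ (Lov\'asz and Vempala, 2007, Lemma 5.5).
\item[(F4)] Surface area is monotone under inclusion of convex bodies. If a convex body $L$ has outer unit normal $\nu$, then $\int_{\partial L}|u\cdot\nu|$ equals $2|u|$ times the volume of the projection of $L$ on $u^\perp$ (Schneider, 2014).
\end{enumerate}

\subsection{Preliminary Lemmas}

Let $\rho(h)=\int\sqrt{f(z)f(z+h)}\,dz=1-H(h)/2$.

\begin{lemma}\label{lem:H}
For $t\ge h>0$,
\[
\rho(t)\le\rho(h)^{t/h}\qquad\text{and}\qquad H(h)\ge\frac{h^2}{4+h^2}.
\]
On $[0,\infty)$, the function $H$ is continuous and nondecreasing, starts at $0$, tends to $2$, and is strictly increasing where it is below $2$.
\end{lemma}

\begin{proof}
By (F1), $\rho$ is log-concave. Since $\rho(0)=1$, the first inequality follows. With $f_h(z)=f(z-h)$, the Cauchy--Schwarz inequality gives
\[
h^2=\Big(\int(z-h/2)(f_h-f)\Big)^2\le H(h)\cdot2\int(z-h/2)^2(f_h+f)=H(h)(4+h^2).
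\]
Translation is continuous in $L^2$, so $H$ is continuous. The remaining claims follow from the first inequality and $\rho(h)<1$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $Z$ have a log-concave density $F$ on $\R^k$, and write $Z=W+Su$ as in \eqref{eq:v}. Put $g_u(t)=\int\min\{F(z),F(z+tu)\}\,dz$. For $\kappa\ge1$,
\[
\E\big|S-\E[S\mid W]\big|^\kappa\le2^\kappa\kappa\int_0^\infty t^{\kappa-1}g_u(t)\,dt,
\qquad\text{and}\qquad v(u)\le2\int_0^\infty t\,g_u(t)\,dt .
\]
\end{lemma}

\begin{proof}
The density of $(W,S)$ is $|u|F(w+su)$. Fix $w$ such that this function of $s$, denoted by $\varphi$, is not identically zero. The sets $\{\varphi>y\}$, $y>0$, are nested bounded intervals. Let $\ell(y)$ be their lengths. The closures of the nonempty ones share a point $s_0$, so
\[
\int|s-s_0|^\kappa\varphi(s)\,ds\le\int_0^\infty\frac{\ell(y)^{\kappa+1}}{\kappa+1}\,dy
=\kappa\int_0^\infty t^{\kappa-1}\int_0^\infty(\ell(y)-t)_+\,dy\,dt .
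\]
The inner integral on the right equals $\int\min\{\varphi(s),\varphi(s+t)\}\,ds$. An absolute central moment of order $\kappa$ is at most $2^\kappa$ times the corresponding moment about any point. For $\kappa=2$ this factor can be dropped. Integrating over $w$ proves both claims.
\end{proof}

The function $M_k$ in \eqref{eq:pitman} is defined on the open set $U_k=J^k+\R\one$, where $\one=(1,\dots,1)$. It is symmetric in its arguments and satisfies $M_k(z+s\one)=M_k(z)+s$. Inside expectations, $M_k$ means $M_k(Z_1,\dots,Z_k)$. Let $V_k=\E[M_k^2]$.

\begin{lemma}\label{lem:pitman}
Let $Z_1,Z_2,\dots$ be i.i.d.\ with density $f$ as in (A1).
\begin{enumerate}
\item[(a)] $M_k$ is nondecreasing in each argument and $1$-Lipschitz. Its partial derivatives sum to one almost everywhere.
\item[(b)] $\E[M_k]=0$, and $V_k=v(\one)$ for the design $(Z_1,\dots,Z_k)$. Also $\E[Z_jM_k]=V_k$ for $j\le k$, and $\E[(M_k-M_{k+1})^2]=V_k-V_{k+1}$.
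\item[(c)] If $kH(h)\ge1/8$, then $V_k\le Ch^2$ and $\E[M_k^6]\le Ch^6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z\le\tilde z$ coordinatewise in $U_k$. Put $\lambda(t)=\prod_jf(z_j-t)$ and $\tilde\lambda(t)=\prod_jf(\tilde z_j-t)$. For $s<t$, log-concavity gives $f(z_j-s)f(\tilde z_j-t)\ge f(z_j-t)f(\tilde z_j-s)$. Therefore
\[
\int\lambda\int t\tilde\lambda-\int t\lambda\int\tilde\lambda
=\iint_{s<t}(t-s)\big[\lambda(s)\tilde\lambda(t)-\lambda(t)\tilde\lambda(s)\big]\,ds\,dt\ge0,
\]
so $M_k(z)\le M_k(\tilde z)$. For arbitrary $z,\tilde z\in U_k$ we have $\tilde z\le z+|\tilde z-z|_\infty\one$, and hence $M_k(\tilde z)\le M_k(z)+|\tilde z-z|_\infty$. This proves the Lipschitz property. Differentiating $M_k(z+s\one)=M_k(z)+s$ gives the last claim.

(b) Take $u=\one$. A change of variables in \eqref{eq:pitman} gives $M_k=S-\E[S\mid W]$. Thus $V_k=v(\one)$, and $M_k$ is orthogonal to every square-integrable function that is invariant under adding a constant to all coordinates. The functions $1$ and $Z_j-M_k$ are invariant in dimension $k$. The function $M_k-M_{k+1}$ is invariant in dimension $k+1$, so it is orthogonal to $M_{k+1}$. The identities follow.

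(c) For the product density, $g_{\one}(t)\le\rho(t)^k$. For $t\ge h$, Lemma \ref{lem:H} bounds this by $\exp\{-kH(h)t/(2h)\}\le e^{-t/(16h)}$. Since $g_{\one}\le1$, we get $g_{\one}(t)\le2e^{-t/(16h)}$ for all $t\ge0$. Apply Lemma \ref{lem:line} with $\kappa=2$ and $\kappa=6$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}: Lower Bound}

Write $h=h_*$ and $H=H(h_*)$. Then $1/p\le H\le2$ and $h^2\ge p/n$.

\paragraph{Step 1: The block size.}
Let $K=\lceil1/(8H)\rceil$, so that $1/8\le KH\le3$. Since $\sum_{k=K}^{2K-1}(V_k-V_{k+1})\le V_K$, we can choose $k\in\{K,\dots,2K-1\}$ with
\begin{equation}\label{eq:incr}
V_k-V_{k+1}\le V_K/K\le Ch^2/K,
\end{equation}
where the last step is Lemma \ref{lem:pitman}(c). We claim that
\begin{equation}\label{eq:sizes}
2k\le p\qquad\text{and}\qquad K^2\le n .
\end{equation}
Both are clear if $K=1$. If $K\ge2$, then $K\le1/(4H)\le p/4$, which gives the first. Lemma \ref{lem:H} also gives $H\ge p/(4n+p)$, so $K\le n/p+1/4$ and hence $K\le2n/p$. Multiplying this by $K\le p/4$ gives the second.

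\paragraph{Step 2: The regression functions.}
Let $B=\lfloor p/(2k)\rfloor\ge p/(4k)$ and $N=Bk$. Form $N$ disjoint pairs of coordinates, and group them into $B$ blocks of $k$ pairs. A vector $\omega\in\{0,1\}^N$ selects one coordinate $j(\omega,i)$ from each pair $i$. Let $S_l(\omega)$ be the set of $k$ coordinates selected in block $l$. Define
\[
m_\omega(z)=b\sum_{l=1}^BM_k\big(z_{S_l(\omega)}\big),\qquad b^2=\frac{\gamma K}{nh^2},\quad b>0,
\]
where $\gamma\in(0,1]$ is a universal constant chosen below.

By Lemma \ref{lem:pitman}, $m_\omega$ is nondecreasing and has mean zero. Its squared Lipschitz constant is at most $b^2B\le\gamma p/(2nh^2)\le1$. Let $P_\omega$ be the law of the sample when $m=m_\omega$ and the errors are independent standard normal. Assumption \ref{as} holds under every $P_\omega$.

Almost everywhere, $\nabla m_\omega$ belongs to the affine subspace
\[
A_\omega=\Big\{\theta:\ \theta_j=0\text{ for unselected }j,\quad\sum_{j\in S_l(\omega)}\theta_j=b\text{ for every }l\Big\}.
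\]
So does $\theta_a(m_\omega)$ for every integrable $a$ with integral one, whatever its sign. Fix an estimator $\hat\theta$ and put
\[
D_\omega=\dist(\hat\theta,A_\omega),\qquad D^2=2^{-N}\sum_\omega\E_\omega[D_\omega^2].
\]
It suffices to bound $D^2$ from below. Comparing $\hat\theta$ with its nearest point in $A_\omega$ gives
\begin{equation}\label{eq:geom}
\sum_{j\text{ unselected}}\hat\theta_j^2\le D_\omega^2,\qquad
\sum_{l=1}^B\Big|b-\sum_{j\in S_l(\omega)}\hat\theta_j\Big|\le\sqrt N\,D_\omega .
\end{equation}

\paragraph{Step 3: Changing one selection.}
Let $\omega^i$ be $\omega$ with entry $i$ flipped, and let $\delta=m_\omega-m_{\omega^i}$. Then $\delta/b$ is the difference of two copies of $M_k$ whose arguments differ in one coordinate. Compare each with $M_{k+1}$ evaluated at the union of their arguments. Lemma \ref{lem:pitman}(b) and \eqref{eq:incr} give
\[
n\,\E[\delta(Z)^2]\le4nb^2(V_k-V_{k+1})\le C\gamma .
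\]
Lemma \ref{lem:pitman}(c) and \eqref{eq:sizes} give
\[
n\,\E[\delta(Z)^6]\le64\,nb^6\,\E[M_k^6]\le\frac{C\gamma^3K^3}{n^2}\le\frac{C\gamma^3}K .
\]
Since $k<2K$, we can fix $\gamma$ so that $n\E[\delta^2]\le1$ and $n\E[\delta^6]\le1/(2k)$.

Let $\mathcal E_{\omega,i}$ be the event that $|\delta|\le1$ at all $n$ observed regressor vectors. By Markov's inequality, its complement has probability at most $1/(2k)$. Let $\Lambda=dP_\omega/dP_{\omega^i}$. Given the regressors, the second moment of $\Lambda$ under $P_{\omega^i}$ is the exponential of the sum of $\delta^2$ over the sample. As $e^x\le1+2x$ on $[0,1]$,
\[
\E_{\omega^i}\big[\Lambda^21_{\mathcal E_{\omega,i}}\big]
=\Big(\E\big[e^{\delta^2}1\{|\delta|\le1\}\big]\Big)^n\le\big(1+2\E[\delta^2]\big)^n\le e^2 .
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:change}
\E_\omega\big[|\hat\theta_{j(\omega,i)}|\,1_{\mathcal E_{\omega,i}}\big]\le e\,\Big(\E_{\omega^i}\big[\hat\theta_{j(\omega,i)}^2\big]\Big)^{1/2}.
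\end{equation}

\paragraph{Step 4: Summing over pairs.}
Fix a block $l$. With probability at least $1/2$, the events $\mathcal E_{\omega,i}$ occur for all $k$ pairs in the block. In that case
\[
b\le\sum_{i\text{ in block }l}|\hat\theta_{j(\omega,i)}|\,1_{\mathcal E_{\omega,i}}+\Big|b-\sum_{j\in S_l(\omega)}\hat\theta_j\Big| .
\]
The right side is always nonnegative. Take expectations, sum over blocks, and apply \eqref{eq:geom} and \eqref{eq:change}:
\[
\frac{bB}2\le e\sum_{i=1}^N\Big(\E_{\omega^i}\big[\hat\theta_{j(\omega,i)}^2\big]\Big)^{1/2}+\sqrt N\,\E_\omega[D_\omega].
\]
The coordinate $j(\omega,i)$ is the unselected member of pair $i$ under $\omega^i$. Because $\omega\mapsto\omega^i$ is a bijection, \eqref{eq:geom} implies
\[
2^{-N}\sum_\omega\sum_{i=1}^N\E_{\omega^i}\big[\hat\theta_{j(\omega,i)}^2\big]\le D^2 .
\]
Averaging the preceding inequality over $\omega$ and using Cauchy--Schwarz gives $bB/2\le(1+e)\sqrt N\,D$. Since $N=Bk$, $B\ge p/(4k)$, $k<2K$ and $K\le3/H$,
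\[
D^2\ge\frac{b^2B}{56k}\ge\frac{c\,p}{Knh^2}\ge c\,\frac pn\cdot\frac H{h^2}.
\]
This proves the lower bound, including the last sentence of the proposition. \qed

\subsection{Proof of Proposition \ref{prop:main}: Upper Bound}\label{app:upper}

\paragraph{Step 1: A moment bound.}
Applying (F2) to $m$ gives $\E[m^2]\le13$, so $\E[Y^2]\le14$. Applying it to $m^2$ gives $\E[m^4]\le13^2+48\cdot13=793$. Also $\E[Y^2\mid Z]\le1+m^2$. For any vector-valued function $\Psi$, the sample mean $\hat\theta$ of $Y\Psi(Z)$ therefore satisfies
\begin{equation}\label{eq:var}
\E|\hat\theta-\E\hat\theta|^2\le\frac{\E[(1+m^2)|\Psi|^2]}n\le\frac{30}n\big(\E|\Psi(Z)|^4\big)^{1/2}.
\end{equation}
The choice $m(z)=z_1$ shows that $\E[Z_1^4]\le793$. Taking $\Psi(z)=z$ in \eqref{eq:var} then gives the bound $Cp/n$ for estimating $\beta=\E[ZY]$.

\paragraph{Step 2: A univariate taper.}
Fix $h>0$. For $z\in\R$ and $y>0$, let $d_y(z)$ be the distance from $z$ to the complement of the open interval $\{f>y\}$. Define
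\[
\alpha(z)=\int_0^\infty\min\{1,d_y(z)/h\}\,dy .
\]
This function is Lipschitz and satisfies $0\le\alpha\le f$. On $J$, put
\[
w=\frac\alpha f,\qquad\psi=-\frac{\alpha'}f,\qquad q(z)=1-\frac{\min\{f(z-h),f(z+h)\}}{f(z)} .
\]
Both $z-h$ and $z+h$ lie in $\{f>y\}$ exactly when $d_y(z)>h$. Hence $f(z)q(z)=\int1\{0<d_y(z)\le h\}\,dy$. The integrand defining $\alpha$ equals one when $d_y>h$, and its derivative in $z$ is bounded in absolute value by $1\{0<d_y\le h\}/h$ almost everywhere. It follows that, almost everywhere on $J$,
\begin{equation}\label{eq:taper}
0\le1-w\le q\le1,\qquad|\psi|\le q/h .
\end{equation}
Using $(1-x)_+\le2(1-\sqrt x)_+$, we also have
\begin{equation}\label{eq:q}
\E[q(Z_1)^2]\le4\sum_{\pm}\int\Big(\sqrt{f(z)}-\sqrt{f(z\pm h)}\Big)_+^2dz=4H(h).
\end{equation}
Finally, $\alpha$ vanishes at the finite endpoints of $J$ and has exponential tails. For every Lipschitz $\phi$ on $J$, integration by parts gives
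\begin{equation}\label{eq:ibp}
\E[\psi(Z_1)\phi(Z_1)]=\E[w(Z_1)\phi'(Z_1)].
\end{equation}

\paragraph{Step 3: The case $n\le p/h_p^2$.}
Take $h=\sqrt{p/n}$ and write $H=H(h)$, so that $pH\ge1$. Let $\Psi_j(z)=\psi(z_j)$, and let $\hat\theta$ be the sample mean of $Y\Psi(Z)$. Conditioning on $Z_{-j}$ and using \eqref{eq:ibp} gives $\E\hat\theta_j=\E[w(Z_j)\partial_jm(Z)]$. By \eqref{eq:taper}, \eqref{eq:q} and Cauchy--Schwarz,
\[
\big|\E\hat\theta-\E[\nabla m]\big|^2\le\sum_{j=1}^p\E[q^2]\,\E[(\partial_jm)^2]\le4H .
\]
Independence and $q\le1$ give
\[
h^4\,\E|\Psi|^4\le p\,\E[q^4]+p^2(\E[q^2])^2\le4pH+16p^2H^2\le20p^2H^2 .
\]
By \eqref{eq:var}, the total variance is at most $CpH/(nh^2)=CH$. Therefore
\begin{equation}\label{eq:ade}
\E\big|\hat\theta-\E[\nabla m(Z)]\big|^2\le C\,H\big(\sqrt{p/n}\big).
\end{equation}
Since $\E[\nabla m(Z)]\in\G(m)$, this is the required bound.

\paragraph{Step 4: The case $n\ge p/h_p^2$.}
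Take $h=h_p/32$. By Lemma \ref{lem:H} and $p\ge2$,
\[
\rho(h)\ge\Big(1-\frac1{2p}\Big)^{1/32}\ge e^{-1/(48p)}\ge1-\frac1{48p}.
\]
So $\E[q^2]\le1/(6p)$ by \eqref{eq:q}, and $\E[w]\ge1-1/\sqrt{12}\ge1/\sqrt2$.

Put $\bar w=w/\E[w]$ and $\bar\psi=\psi/\E[w]$. Then $\E[\bar w]=1$, $0\le\bar w\le\sqrt2$, and $\Var(\bar w)\le2\E[q^2]\le1/(3p)$. The identity $x^4=1+4(x-1)+(x-1)^2(x^2+2x+3)$ gives $\E[\bar w^4]\le1+3/p$. Define
\[
a(z)=\prod_{j=1}^p\bar w(z_j)f(z_j),\qquad\Psi_j(z)=\bar\psi(z_j)\prod_{i\ne j}\bar w(z_i).
\]
The function $a$ is a probability density on $J^p$. By \eqref{eq:ibp}, the sample mean of $Y\Psi(Z)$ is unbiased for $\theta_a(m)$. Expanding $|\Psi|^4=\sum_{i,j}\Psi_i^2\Psi_j^2$ and using independence,
\[
\E|\Psi|^4\le\Big(1+\frac3p\Big)^p\Big(p\,\E[\bar\psi^4]+p^2\big(\E[\bar\psi^2\bar w^2]\big)^2\Big)
\le\frac{e^3}{h^4}\Big(4p\,\E[q^2]+16p^2(\E[q^2])^2\Big)\le\frac{25}{h^4}.
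\]
By \eqref{eq:var}, the mean squared error is at most $150/(nh^2)=C/(nh_p^2)$. \qed

\subsection{Proof of Corollary \ref{cor}}

Write $r=(p/n)H(h_*)/h_*^2$.

(a) For the uniform density on $(-\sqrt3,\sqrt3)$, we have $H(h)=\min\{h/\sqrt3,2\}$ and $h_p=\sqrt3/p$. Thus $r=\min\{\sqrt{p/(3n)},2\}$ for $n\le p^3/3$, and $r=p^2/(3n)$ otherwise. This gives the stated order.

For general $f$, unimodality and (F3) give $H(h)\le\int|f(z+h)-f(z)|\,dz\le2h$. Hence $h_p\ge1/(2p)$ and
\[
r\le\frac{2p}{nh_*}\le\min\Big\{2\sqrt{p/n},\ 4p^2/n\Big\}.
\]
Also $r\le H(h_*)\le2$.

(b) Combine \eqref{eq:ade} with the lower bound in Proposition \ref{prop:main}.

(c) By Lemma \ref{lem:H}, $h_p\to0$, so $h_*\to0$. Let $\chi$ be the unitary Fourier transform of $\sqrt f$. By Plancherel's theorem,
\[
\frac{H(h)}{h^2}=\int\frac{4\sin^2(sh/2)}{h^2}|\chi(s)|^2ds\ \longrightarrow\ \int s^2|\chi(s)|^2ds=\frac{I(f)}4\qquad\text{as }h\to0.
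\]
The limit follows from dominated convergence when $I(f)<\infty$, and from Fatou's lemma otherwise. \qed

\subsection{Proof of Proposition \ref{prop:dep}}

\paragraph{Part (i).}
This is the single-coefficient bound in the direction $u$, and we include the argument for completeness. Assume that $\int(u\cdot\nabla a)^2/F$ is finite. For $z=w+su$, let $\zeta(z)=s-\E[S\mid W=w]$, with the conditional mean set to zero on lines that miss the support. By Cauchy--Schwarz,
\[
\int|\zeta|\,|u\cdot\nabla a|\le\Big(v(u)\int\frac{(u\cdot\nabla a)^2}F\Big)^{1/2}<\infty .
\]
On almost every line parallel to $u$, the function $a$ is integrable, so $s\,a(w+su)\to0$ along some sequences $s\to\pm\infty$. Integrating by parts on each line gives $1=\int a=-\int\zeta\,(u\cdot\nabla a)$, which proves the first claim. Taking $u=\xi$ and averaging proves the second.

\paragraph{Part (ii).}
For $0<y<\sup F$, the set $L_y=\{F>y\}$ is open, bounded and convex. Let $|\partial L_y|$ be its surface area, and let $d_y(z)$ be the distance from $z$ to its complement. With all integrals in $y$ taken over this range, define
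\[
\Pi=\int|\partial L_y|\,dy,\qquad\tau(u)=\int\Big(\int_{\partial L_y}|u\cdot\nu|\Big)dy,\qquad A(z)=\int d_y(z)\,dy .
\]

We first bound $\Pi$. Let $\ell(w,y)$ be the length of $\{s:w+su\in L_y\}$. By monotone convergence and (F4),
\[
\frac{1-g_u(s)}s=|u|\int\!\!\int_{u^\perp}\frac{\min\{\ell(w,y),s\}}s\,dw\,dy\ \longrightarrow\ \frac{\tau(u)}2\qquad\text{as }s\downarrow0 .
\]
The minimum of two log-concave functions is log-concave, so $g_u$ is log-concave by (F1). Since $g_u(0)=1$, for $0<s\le t$ we have
\[
g_u(t)\le g_u(s)^{t/s}\le\exp\{-t(1-g_u(s))/s\}.
\]
Letting $s\downarrow0$ gives $g_u(t)\le e^{-t\tau(u)/2}$. Lemma \ref{lem:line} then yields $\tau(u)^2\le8/v(u)$.

Every unit vector $\nu$ satisfies $1=\sqrt{\pi/2}\,\E|\xi\cdot\nu|$ and $1\le\sum_j|\nu_j|$. Hence $\Pi=\sqrt{\pi/2}\,\E[\tau(\xi)]$ and $\Pi\le\sum_j\tau(e_j)$, where $e_j$ is the $j$th coordinate vector. By Cauchy--Schwarz,
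\begin{equation}\label{eq:per}
4\Pi^2\le\min\{16\pi\overline\Omega,\ 32p\,\Omega\}.
\end{equation}

We next construct the weights. Each $d_y$ is $1$-Lipschitz and vanishes outside $L_y$, so
\[
|A(z)-A(z')|\le|z-z'|\max\{F(z),F(z')\}.
\]
Thus $A$ is Lipschitz, vanishes where $F$ does, and satisfies $|\nabla A|\le F$ almost everywhere. The diameter of $L_y$ is $O(\log(1/y))$ as $y\downarrow0$, so $A$ is finite and has exponential tails.

The sets $\{d_y>t\}$ are convex subsets of $L_y$. By the coarea formula and (F4), the set $\{0<d_y\le t\}$ has volume at most $t|\partial L_y|$. Since $\int\mathrm{vol}(L_y)\,dy=1$,
\[
\int A=\int_0^\infty\!\!\int\mathrm{vol}\{d_y>t\}\,dy\,dt\ge\int_0^\infty(1-t\Pi)_+\,dt=\frac1{2\Pi}.
\]
The density $a^\star=A/\int A$ therefore satisfies $|\nabla a^\star|\le2\Pi F$ almost everywhere. Together with \eqref{eq:per}, this proves the pointwise bound.

For Lipschitz $m$, integration by parts gives $\E[-Y\nabla a^\star(Z)/F(Z)]=-\int m\nabla a^\star=\theta_{a^\star}(m)$. The mean squared error of the sample mean is at most $4\Pi^2\E[Y^2]/n$, and \eqref{eq:per} completes the proof. \qed

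\end{document}
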